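# A Representer Theorem with Existence for Non-Positive Kernels

Claude

*Autonomous unpublished manuscript*

Indefinite Kernels, Reproducing Kernel Kreĭn Space, Representer Theorem, Stabilization, Borsuk–Ulam Theorem

## Abstract

The representer theorem of Ong, Mary, Canu and Smola expands a stationary point of a regularized risk in a Reproducing Kernel Kreĭn Space (RKKS) in terms of the data, provided that such a point exists. We prove existence, with a sharp bound on the exceptions. Let the Gram matrix have $\nu$ negative eigenvalues, and let the convex loss have finite asymmetry $A$, a number which equals one for symmetric losses. Then a stationary kernel expansion exists for almost every regularization parameter outside $\nu$ intervals of the form $[\mu,A^2\mu]$. We also bound its training loss on average over the parameter. No growth condition is placed on the loss or the regularizer, and the kernel enters only through $\nu$.

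Neither the number nor the length of the intervals can be reduced, and the remaining null set can be uncountable. Decreasing margin losses have infinite asymmetry, and for these we give a separate necessary and sufficient condition.

## 1. Why Should a Solution Exist?

With a positive kernel, the usual regularized risk has a minimizer by convexity, and the representer theorem describes it (Schölkopf et al., 2001). With an indefinite kernel the risk is typically unbounded below. Ong et al. (2004, Theorem 11) therefore look for stationary points, and show that *if* there is one, it is a kernel expansion. They also observe that for the squared loss the resulting linear system can be singular.

The question of when this hypothesis holds has been approached from several sides.

- Da Costa et al. (2023) give a precise form of the theorem for differentiable problems. Their statement is also conditional on existence.
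- Quadratic problems can be settled by linear methods (Hassibi et al., 1999).
- Oglic and Gärtner (2018; 2019) obtain minimizers by using a positive regularizer, and Liu et al. (2021) by restricting to a bounded set. Both change the problem. The method of Loosli et al. (2016) is specific to support vector machines.
- For a linear regularizer, stationarity is a finite dimensional Hammerstein equation. The classical existence theorems for such equations compare the growth of the nonlinearity with the spectrum of the kernel (Hammerstein, 1930; Dolph, 1949; Castro, 1978).

We keep the stabilization problem and show that the extent of nonexistence is controlled by the asymmetry $A$ of the loss. If $\mathcal R$ is the set of regularization parameters without a stationary point, then
$$\int_{\mathcal R}\frac{d\lambda}{\lambda}\le 2\nu\log A ,$$
and equality can occur for every $\nu$ and $A$.

Section 2 sets up the problem and reduces it to finite dimensions. Section 3 contains the central estimate. Section 4 derives the representer theorem and applies it to regression, and then treats classification. Section 5 shows that the theorem is sharp.

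## 2. Stationary Points in Kreĭn Spaces

A single observation already shows what can go wrong.

**Example 1 (Asymmetric least squares)** Let the domain be one point with $k=-\mu<0$. A function with value $u$ then has $\langle f,f\rangle=-u^2/\mu$. For $A\ge1$ let $\ell_A(s)=A^2s^2$ if $s\ge0$ and $\ell_A(s)=s^2$ if $s\le0$. When $\mu\le\lambda\le A^2\mu$ we have $\ell_A'(s)\ge2\lambda s/\mu$ for all $s$. Hence the derivative of
$$\ell_A(u+1)-\lambda u^2/\mu$$
is at least $2\lambda/\mu$ everywhere, and there is no stationary point.

### 2.1. The stabilization problem

Let $\mathcal K$ be a real RKKS with kernel $k$. Thus $\mathcal K$ is the orthogonal difference of two Hilbert spaces of functions, and $\langle f,k(x,\cdot)\rangle=f(x)$. Given $x_1,\dots,x_m$, put
$$Tf=(f(x_i))_{i=1}^m,\qquad T^*\alpha=\sum_i\alpha_ik(x_i,\cdot),\qquad K=TT^*.$$
The Gram matrix $K$ may be singular. We write $\nu$ for its number of negative eigenvalues, counted with multiplicity.

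A *loss* is a lower semicontinuous convex function $L:\mathbb R^m\to[0,\infty]$ with $L(0)<\infty$. Infinite values encode convex constraints. A function $\Omega:\mathbb R\to\mathbb R$ is *admissible* if it is locally Lipschitz and its Clarke subdifferential satisfies $\partial\Omega(s)\subset(0,\infty)$ for all $s$. Every $C^1$ function with positive derivative is admissible. Decreasing regularizers are covered by replacing $k$ with $-k$. We use the facts that $\partial\Omega$ is locally bounded, has closed graph, and takes nonempty compact intervals as values (Clarke, 1983).

For $\lambda>0$ consider the problem
$$\underset{f\in\mathcal K}{\text{stabilize}}\quad L(Tf)+\Omega\big(\lambda\langle f,f\rangle\big).\tag{1}$$
When $\Omega$ is the identity, $\lambda$ is the usual regularization constant.

**Definition 1 (Stationary point)** *A function $f\in\mathcal K$ is stationary for (1) if*
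$$T^*p+2\lambda\omega f=0\quad\text{for some } p\in\partial L(Tf),\ \ \omega\in\partial\Omega(\lambda\langle f,f\rangle).\tag{2}$$
*Let $S(\lambda)$ be the infimum of $L(Tf)$ over all stationary points. The resonance set $\mathcal R=\{\lambda:S(\lambda)=\infty\}$ consists of the parameters for which there is none.*

This is the first order condition of Ong et al. (2004, equation (3)). As in their proof, it gives $f=T^*\alpha$ with $\alpha=-p/(2\lambda\omega)$. They assume only that $\Omega$ is continuous and strictly monotonic, but this step needs $\omega\ne0$.

**Example 2 (Vanishing slope)** On two points let $\langle f,f\rangle=2f_1f_2$, so that $k(1,\cdot)=(0,1)$. Observe only the first point and take $\Omega(s)=s^3$. The objective $(f_1-1)^2+(2\lambda f_1f_2)^3$ is stationary at $(1,0)$, and at no multiple of $k(1,\cdot)$.

### 2.2. The asymmetry of a loss

**Definition 2 (Asymmetry)** *For $a\ge1$ let*
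$$D(a)=\sup\{L(-u/a)-L(u):L(u)<\infty\}\in[0,\infty].$$
*The asymmetry of $L$ is $A=\inf\{a\ge1:D(a)<\infty\}\in[1,\infty]$.*

In words, $A$ is the factor by which predictions must be shrunk so that reversing their sign has bounded cost. Convexity gives $D(a')\le D(a)+L(0)$ for $a'>a$, so $D(a)$ is finite for every $a>A$.

Regression targets do not affect the asymmetry of a finite valued loss. Indeed, for $0<\theta<1$ convexity gives $L(\theta v+b)\le L(v)+L(b/(1-\theta))$. Taking $\theta=a/a'$, $v=-(u-y)/a$ and $b=-y-y/a'$ yields
$$L(-u/a'-y)\le L(u-y)+D(a)+\text{const}.$$
Thus a translation cannot increase $A$, and neither can its inverse. In particular $\sum_i\ell(u_i-y_i)$ has the same asymmetry as $\ell$. This is $1$ for every even $\ell$, and it is $A$ for $\ell_A$.

### 2.3. From Kreĭn spaces to Euclidean spaces

**Lemma 3 (Reduction)** *Suppose $A<\infty$. There are a subspace $E\subset\mathbb R^m$ and a quadratic form $q$ on $E$ with at most $\nu$ negative squares such that $F=L|_E$ has compact sublevel sets and*
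$$S(\lambda)=\inf\{F(w):-\lambda\omega\nabla q(w)\in\partial F(w)\text{ for some }\omega\in\partial\Omega(\lambda q(w))\}.\tag{3}$$
*The function $S$ is lower semicontinuous, and the infimum is attained when finite.*

**Proof** Let $N$ be the subspace of all $v$ with $L(u+sv)=L(u)$ for all $u$ and $s$. Let $P$ be the orthogonal projection onto $N^\perp$. Then $L=L\circ P$ and $\partial L(u)=\partial L(Pu)\subset N^\perp$.

If $L$ is bounded on a ray from the origin, then $A<\infty$ shows that it is bounded on the whole line. Such a line lies in $N$ (Rockafellar, 1970, Corollary 8.6.1). An unbounded closed convex set containing $0$ contains a ray from $0$. Hence $L$ has compact sublevel sets on $N^\perp$.

Put $K'=PKP$ and let $E\subset N^\perp$ be its range. Let $Q$ be the inverse of $K'|_E$, and set $q(w)=w^\top Qw$. This form has at most $\nu$ negative squares. For $\alpha\in N^\perp$, $f=T^*\alpha$ and $w=K'\alpha$ we have
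$$PTf=w,\qquad \langle f,f\rangle=q(w),\qquad P_E\alpha=Qw,\tag{4}$$
where $P_E$ is the orthogonal projection onto $E$.

For $a>A$ the domain of $L$ is mapped into itself by $u\mapsto-u/a$, so $0$ lies in its relative interior. Therefore $\partial F(w)=P_E\partial L(w)$ (Rockafellar, 1970, Theorems 6.4 and 23.9).

If $f$ satisfies (2), apply (4) with $\alpha=-p/(2\lambda\omega)$. The resulting $w$ satisfies the condition in (3), and $F(w)=L(Tf)$. Conversely, given $w,\omega$ as in (3), choose $p\in\partial L(w)$ with $P_Ep=-2\lambda\omega Qw$. Then $\alpha=-p/(2\lambda\omega)$ lies in $N^\perp$ and has $K'\alpha=w$. By (4), $f=T^*\alpha$ satisfies (2) with loss $F(w)$. This proves (3).

Finally, let $\lambda_n\to\lambda>0$, and let $w_n,\omega_n$ be as in (3) with $F(w_n)$ bounded. A subsequence of $(w_n,\omega_n)$ converges. Both subdifferentials have closed graph and $F$ is lower semicontinuous, which gives the last two claims. ■

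## 3. Loss Bounds via the Borsuk–Ulam Theorem

The idea is to decrease the objective while $\lambda$ slowly increases. If no stationary point has small loss, progress is always possible: a point of small loss admits a descent step, and a point of large loss gains from the change of parameter. We also allow the sign of the function to be reversed $\nu$ times. The reversals can be timed so that the process ends where $q\ge0$. There the objective is bounded below, which limits the total progress.

Using monotonicity in a parameter in place of compactness is due to Struwe (1988) and Jeanjean (1999). See Byeon et al. (2024) for a nonsmooth version, and Perera and Szulkin (2005) for a combination with index theory. Our descent step follows Szulkin (1986). The encoding of sign changes by points of a sphere comes from the theorem of Hobby and Rice (1965) and its proof by Pinkus (1976).

Throughout this section fix $a\ge1$ with $D=D(a)<\infty$, and put $\varepsilon=\log a$. With $E,F,q$ as in Lemma 3, define
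$$F_t(u)=F(e^{-t}u),\qquad \Psi_t(u)=F_t(u)+\Omega(q(u))-tF(0).$$
Call $(t,u)$ *critical* if $-\omega\nabla q(u)\in\partial F_t(u)$ for some $\omega\in\partial\Omega(q(u))$. Substituting $\lambda=e^{2t}$ and $w=e^{-t}u$ in (3) shows that every critical pair has $F_t(u)\ge S(e^{2t})$.

**Lemma 4 (Change of parameter)** *$\Psi_t(u)$ is nonincreasing in $t$. If $F_t(u)<\infty$ and $0<\Delta\le1$, then*
$$\Psi_{t+\Delta}(u)\le\Psi_t(u)-\Delta F_{t+\Delta}(u)+\Delta^2F(0),\tag{5}$$
$$\Psi_{t+\varepsilon}(-u)\le\Psi_t(u)+D.\tag{6}$$

**Proof** For every $\Delta>0$, convexity gives
$$F_{t+\Delta}(u)\le e^{-\Delta}F_t(u)+(1-e^{-\Delta})F(0).$$
The right side is at most $F_t(u)+\Delta F(0)$, which proves monotonicity. Rearranging the same inequality gives
$$\Psi_t(u)-\Psi_{t+\Delta}(u)\ge(e^\Delta-1)F_{t+\Delta}(u)-(e^\Delta-1-\Delta)F(0),$$
and (5) follows. Inequality (6) follows from the definition of $D$. ■

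**Lemma 5 (Descent)** *Let $I$ be a compact interval and let $\varphi:I\to\mathbb R$ be continuous with $\varphi(t)<S(e^{2t})$. There are $\delta>0$ and a continuous map $V:I\times E\to E$ such that, for $0\le c\le1$,*
$$\Psi_t(u+cV(t,u))\le\begin{cases}\Psi_t(u)-c\delta&\text{if }F_t(u)\le\varphi(t),\\ \Psi_t(u)&\text{otherwise.}\end{cases}$$

**Proof** The set $Z=\{(t,u)\in I\times E:F_t(u)\le\varphi(t)\}$ is compact and contains no critical pair. If it is empty, take $V=0$. Otherwise put
$$g(u,d)=\max\{\omega\nabla q(u)^\top d:\omega\in\partial\Omega(q(u))\}.$$
This function is jointly upper semicontinuous, and sublinear in $d$. The mean value theorem and the chain rule (Clarke, 1983, Theorems 2.3.7 and 2.3.9) give
$$\Omega(q(u+d))-\Omega(q(u))\le g(u',d)\quad\text{for some }u'\in[u,u+d].\tag{7}$$

Let $(t,u)\in Z$. If $u$ minimized the convex function $v\mapsto F_t(v)+g(u,v-u)$, the sum rule for subdifferentials would make $(t,u)$ critical. So there is $w\in E$ with
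$$F(w)-F_t(u)+g(u,e^tw-u)<0.$$
By upper semicontinuity and compactness, there are finitely many relatively open sets $O_i\subset I\times E$ covering $Z$, points $w_i$ with $F(w_i)<\infty$, and $\gamma>0$ such that
$$F(w_i)-F_t(u)+g(u',e^tw_i-u)\le-\gamma\quad\text{for }(t,u)\in O_i,\ \|u'-u\|\le\gamma.\tag{8}$$

Choose continuous $\chi_i\ge0$ with compact support in $O_i$, such that $\sum_i\chi_i\le1$ with equality on $Z$. Set
$$V(t,u)=h\sum_i\chi_i(t,u)(e^tw_i-u),$$
where $h\in(0,1]$ is so small that $\|V\|\le\gamma$.

The claim is trivial if $F_t(u)=\infty$. Otherwise convexity gives
$$F_t(u+cV)-F_t(u)\le ch\sum_i\chi_i\,\big(F(w_i)-F_t(u)\big).$$
Add (7) with $d=cV$, and use sublinearity and (8). This yields $\Psi_t(u+cV)-\Psi_t(u)\le-ch\gamma\sum_i\chi_i$. Take $\delta=h\gamma$. ■

**Proposition 6 (Switching bound)** *For every interval $I=[t_-,t_+]$ with $t_-<t_+$ there is $b\in\mathbb R^\nu$ such that*
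$$\int_{I_b}S(e^{2t})\,dt\le B:=F(0)(1+|I|)+\nu D,\qquad\text{where } I_b=I\setminus\bigcup_{j=1}^\nu[b_j,b_j+\varepsilon].$$

**Proof** First fix $\varphi,V,\delta$ as in Lemma 5. Let $t_n=t_-+n\Delta$ for $0\le n\le M$, where $\Delta=|I|/M$ is so small that $\Delta\le1$ and $\Delta\max|\varphi|\le\delta$.

*An odd family of trajectories.* Let $\Sigma$ be the sphere of all $z=(z_0,\dots,z_\nu)$ with $\sum_j|z_j|=|I|+\varepsilon$. For $z\in\Sigma$ put
$$b_0=t_--\varepsilon,\qquad b_{j+1}=b_j+|z_j|,\qquad U_j=(b_j+\varepsilon,b_{j+1})\qquad(0\le j\le\nu).$$
Then $b_{\nu+1}=t_+$. The intervals $U_j$, some of which may be empty, are disjoint. Their union agrees with $I_b$ up to finitely many points, where $b=(b_1,\dots,b_\nu)$.

Write $s^\pm=\max(\pm s,0)$ and define
$$c_n(z)=\sum_{j=0}^\nu\operatorname{sign}(z_j)\min\Big\{1,\ \frac{\big(\min(t_n-b_j-\varepsilon,\ b_{j+1}-t_n)\big)^+}{\Delta}\Big\}.$$
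The $j$th term is nonzero exactly when $t_n\in U_j$, and its modulus is at most $|z_j|/\Delta$. So $c_n:\Sigma\to[-1,1]$ is continuous and odd. Starting from $u_0=0$, let
$$u_n=u_{n-1}+c_n^+V(t_n,u_{n-1})-c_n^-V(t_n,-u_{n-1}).$$
By induction each $u_n$ is a continuous odd function of $z$.

The form $q$ is nonnegative on the kernel of some linear map $\pi:E\to\mathbb R^\nu$. By the Borsuk–Ulam theorem, a continuous odd map from a $\nu$-dimensional sphere to $\mathbb R^\nu$ has a zero. Apply this to $\pi u_M$, and fix $z$ with $q(u_M)\ge0$.

*The objective along this trajectory.* Call $n$ *active* if $c_n\ne0$. For active $n$ put $\sigma_n=\operatorname{sign}c_n$ and $e_n=\Psi_{t_n}(\sigma_nu_n)$. Then
$$\sigma_nu_n=\sigma_nu_{n-1}+|c_n|V(t_n,\sigma_nu_{n-1}),$$
so $e_n\le\Psi_{t_n}(\sigma_nu_{n-1})$ by Lemma 5. Inactive steps leave $u$ unchanged. The first and last active steps therefore satisfy
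$$e_{\rm first}\le F(0)+\Omega(0)-t_-F(0),\qquad e_{\rm last}\ge\Omega(0)-t_+F(0).\tag{9}$$
The second bound uses $F\ge0$, $q(u_M)\ge0$ and the monotonicity of $\Omega$.

Let $i<n$ be consecutive active steps. If $\sigma_i=\sigma_n$, then $e_n\le e_i$ by Lemma 4. Otherwise $t_i$ and $t_n$ lie in different intervals $U_j$, so $t_n-t_i>\varepsilon$, and Lemma 4 gives $e_n\le e_i+D$. This happens at most $\nu$ times. In particular every $e_n$ is finite.

Call $n$ *full* if $b_j+\varepsilon+2\Delta\le t_n\le b_{j+1}-\Delta$ for some $j$. Then $|c_n|=1$, and $n-1$ is active with the same sign. We claim that
$$e_n\le e_{n-1}-\Delta\varphi(t_n)+\Delta^2F(0).\tag{10}$$
If $F_{t_n}(\sigma_nu_{n-1})>\varphi(t_n)$, this follows from (5). If not, Lemmas 4 and 5 give $e_n\le e_{n-1}-\delta$, which suffices by the choice of $\Delta$.

Summing over the active steps and using (9), we obtain
$$\Delta\sum_{n\text{ full}}\varphi(t_n)\le B+\Delta|I|F(0).$$
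This is also true when no step is active.

*Passing to the limit.* The left side is a Riemann sum over at most $\nu+1$ intervals, with a bounded number of terms omitted from each. It differs from $\int_{I_b}\varphi$ by an amount which tends to zero with $\Delta$, uniformly in $z$. The integral is continuous in $b$. Hence the compact set
$$C_\varphi=\Big\{b\in[t_--\varepsilon,t_+]^\nu:\int_{I_b}\varphi\le B\Big\}$$
is nonempty. Now take, for $r=1,2,\dots$,
$$\varphi_r(t)=\min\Big\{r,\ \inf_{s\in I}\big(S(e^{2s})+r|t-s|\big)\Big\}-\frac1r .$$
These functions are continuous, at least $-1$, and strictly below $S(e^{2t})$. They increase to $S(e^{2t})$ because $S$ is lower semicontinuous. The sets $C_{\varphi_r}$ are nested, so they have a common point $b$. Monotone convergence completes the proof. ■

## 4. Existence of Solutions in RKKS

### 4.1. Representer Theorem

**Theorem 7** *Let $\mathcal K$ be an RKKS whose Gram matrix on $x_1,\dots,x_m$ has $\nu$ negative eigenvalues. Let $\Omega$ be admissible and let $L$ be a loss of asymmetry $A<\infty$.*

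1. *There are $\nu$ intervals $[\mu_j,A^2\mu_j]$ such that, for almost every $\lambda>0$ outside them, problem (1) has a stationary point*
$$f^*=\sum_{i=1}^m\alpha_ik(x_i,\cdot).$$
*In particular $\int_{\mathcal R}d\lambda/\lambda\le2\nu\log A$. For every $\lambda$, all stationary points have this form.*

2. *Let $D(a)<\infty$ and $0<\lambda_0<\lambda_1$. There is a union $W$ of $\nu$ intervals of the form $[\mu,a^2\mu]$ such that*
$$\int_{[\lambda_0,\lambda_1]\setminus W}S(\lambda)\,\frac{d\lambda}{\lambda}\le L(0)\Big(2+\log\frac{\lambda_1}{\lambda_0}\Big)+2\nu D(a).\tag{11}$$

**Proof** Part 2 is Proposition 6 with $\lambda=e^{2t}$.

For part 1, apply part 2 with $a=A+1/n$ on $[1/n,n]$, for $n\ge2$, and call the resulting union $W_n$. Since the integral is finite, $\mathcal R\cap([1/n,n]\setminus W_n)$ is a null set. Pass to a subsequence along which each of the $\nu$ left endpoints converges in $[0,\infty]$. Let $\mu_j$ be the $j$th limit if it lies in $(0,\infty)$, and any positive number otherwise.

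Every $\lambda$ outside $\bigcup_j[\mu_j,A^2\mu_j]$ belongs to $[1/n,n]\setminus W_n$ for large $n$ in the subsequence. So the part of $\mathcal R$ outside these intervals is contained in a countable union of null sets. The expansion follows from (2). ■

Ong et al. (2004, Theorem 12) also allow an unregularized term, such as an offset. Let $\mathcal G$ be a finite dimensional space of functions, and replace $L(Tf)$ in (1) by $L(Tf+Tg)$ with $g\in\mathcal G$. Stationarity then means that (2) holds with some $p\in\partial L(Tf+Tg)$ orthogonal to $T\mathcal G$.

**Theorem 8 (Semiparametric Extension)** *Theorem 7 holds for this problem, with the same $\nu$, $A$ and $D(a)$.*

**Proof** Let $\tilde L(u)=\inf_{v\in T\mathcal G}L(u+v)$. By the proof of Lemma 3, $L$ is constant along $N$ and has compact sublevel sets on $N^\perp$. So the infimum is attained and $\tilde L$ is a loss. It satisfies $\tilde L(0)\le L(0)$ and $\tilde L(-u/a)\le\tilde L(u)+D(a)$. At a minimizer $v$, the subgradient inequality gives $\partial\tilde L(u)=\partial L(u+v)\cap(T\mathcal G)^\perp$. Apply Theorem 7 to $\tilde L$. ■

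### 4.2. Application to spline smoothing

For least squares with a linear regularizer, at most $\nu$ parameters are resonant. We now see that resonance is exceptional for every symmetric loss and every admissible regularizer, and that large residuals are rare as well.

**Corollary 9 (Symmetric losses)** *Let $\rho:\mathbb R^m\to\mathbb R$ be convex and even, with $\rho(0)=0$. Let $L(u)=\rho(u-y)$, possibly restricted to a nonempty closed convex set $C=-C$. Then (1) has a stationary point for almost every $\lambda$. Moreover, for each $r>1$ it has one with*
$$\rho(Tf^*-y)\le\rho(ry)$$
*for all $\lambda\in[\lambda_0,\lambda_1]$ outside a set of $d\lambda/\lambda$-measure at most*
$$\frac{8\nu+2+\log(\lambda_1/\lambda_0)}{r-1}.$$

**Proof** Put $a=(r+1)/(r-1)$. Then $u/a+y=\frac1a(u-y)+(1-\frac1a)ry$, and $u\in C$ implies $-u/a\in C$. Evenness and convexity give
$$D(a)\le\frac{2\rho(ry)}{r+1},\qquad L(0)\le\frac{\rho(ry)}{r}.$$
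Letting $r\to\infty$ shows that $A=1$. The set $W$ in (11) has measure at most $2\nu\log a\le4\nu/(r-1)$. By (11) and Markov's inequality, the remaining parameters with $S(\lambda)>\rho(ry)$ have measure at most
$$\frac{2+\log(\lambda_1/\lambda_0)}{r}+\frac{4\nu}{r+1}.$$
Add the two bounds, and recall that $S(\lambda)$ is attained. ■

The order $1/r$ cannot be improved. For least squares with $K=-1$, the residual has modulus $|y|\lambda/|1-\lambda|$.

### 4.3. Classification

A nonconstant, nonincreasing margin loss has $A=\infty$, so Theorem 7 does not apply. In this case growth decides existence, and the criterion is the same for every Gram matrix with a negative eigenvalue. The necessity argument is the eigenvector test familiar from elliptic equations (Kazdan & Warner, 1975).

**Proposition 10 (Margin losses)** *Let $\ell:\mathbb R\to[0,\infty)$ be convex and nonincreasing with $0\notin\partial\ell(0)$, and let $L(u)=\sum_i\ell(y_iu_i)$. Suppose that $\nu\ge1$ and that $\partial\Omega$ takes its values in $[\omega_0,\omega_1]\subset(0,\infty)$. Then (1) has a stationary point for all $y\in\{\pm1\}^m$ and all $\lambda>0$ if and only if*
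$$\liminf_{R\to\infty}\ \ell(-R)/R^2=0.\tag{12}$$
*If (12) fails, there are labels for which every sufficiently small $\lambda$ is resonant.*

**Proof** Assume (12). Subgradients of $\ell$ on $[-R,R]$ have modulus at most $\ell(-2R)/R$. Let $\kappa=\max_i\sum_j|K_{ij}|$, and choose $R$ with $\ell(-2R)/R^2\le2\lambda\omega_0/\kappa$. The correspondence
$$\alpha\mapsto\{-p/(2\lambda\omega):p\in\partial L(K\alpha),\ \omega\in\partial\Omega(\lambda\alpha^\top K\alpha)\}$$
maps the cube $\|\alpha\|_\infty\le R/\kappa$ into itself. It has closed graph and nonempty convex values. Kakutani's theorem gives a fixed point $\alpha$, and $T^*\alpha$ satisfies (2).

Suppose (12) fails. For $s<0$ and $p\in\partial\ell(s)$ we have $-p\ge(\ell(s)-\ell(0))/|s|$. Together with $0\notin\partial\ell(0)$, this gives $c>0$ such that $-p\ge c(1+|s|)$ whenever $s\le0$ and $p\in\partial\ell(s)$.

Let $Kv=-\mu v$ with $\mu>0$ and $v\ne0$, and choose labels with $y_iv_i=|v_i|$. A stationary point has coefficients $\alpha_i=-y_ip_i/(2\lambda\omega)$, where $p_i\in\partial\ell(s_i)$ and $s_i=y_i(K\alpha)_i$. Therefore
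$$0=v^\top(K\alpha+\mu\alpha)=\sum_i|v_i|\Big(s_i-\frac{\mu p_i}{2\lambda\omega}\Big).$$
If $\lambda\le\mu c/(2\omega_1)$, every bracket is positive, which is a contradiction. ■

Thus, for such regularizers, the hinge and logistic losses always have solutions. The squared hinge and exponential losses fail on some labeled sample for every kernel that is not positive semidefinite.

## 5. Sharpness on Toy Problems

In this section the domain is the sample itself and $K$ is invertible. Functions are then vectors $u$, with $\langle u,u\rangle=u^\top K^{-1}u$.

### 5.1. The intervals

**Proposition 11** *For all $A\ge1$ and $\mu_1,\dots,\mu_\nu>0$ there is a problem with $\nu$ negative eigenvalues, asymmetry $A$ and $\Omega(s)=s$ whose resonance set contains $\bigcup_j[\mu_j,A^2\mu_j]$.*

**Proof** Take $K=-\operatorname{diag}(\mu_1,\dots,\mu_\nu)$ and $L(u)=\sum_j\ell_A(u_j+1)$. By Example 1, the $j$th partial derivative of the objective has no zero when $\lambda\in[\mu_j,A^2\mu_j]$. ■

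When the intervals are disjoint, this gives equality in $\int_{\mathcal R}d\lambda/\lambda\le2\nu\log A$.

The asymmetry is also the right quantity for individual losses. Call a function *tame* if it is definable in an o-minimal expansion of the real field (van den Dries, 1998). This includes functions built piecewise from polynomials, $\exp$ and $\log$. A tame function of one variable is $C^1$ for large arguments, with a derivative of eventually constant sign.

**Proposition 12 (Converse)** *Let $\ell:\mathbb R\to[0,\infty)$ be convex and tame, with $\ell(s)\to\infty$ as $|s|\to\infty$, and let $A\in[1,\infty]$ be its asymmetry. If $1<a<A$, there is a one point regression problem with loss $\ell$ and admissible $\Omega$ for which $[1,a^2)\subset\mathcal R$. Consequently, the losses $\sum_i\ell(u_i-y_i)$ have a null resonance set for all kernels, data and admissible $\Omega$ if and only if $A=1$.*

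**Proof** Put $\theta=1/a$. After reflecting $\ell$ if necessary, $\ell(\theta v)-\ell(-v)$ is unbounded above as $v\to+\infty$. By tameness there is $v_0\ge1$ with
$$\theta\ell'(\theta v)+\ell'(-v)>0\qquad(v\ge v_0).$$
Choose $y>0$ so that $\ell$ is $C^1$ with positive derivative on a neighborhood of $[y-v_0,\infty)$. For $v\ge0$ let $\psi(v)=\min(1,v)\,\theta\ell'(\theta v+y)$. The function $\psi(v)/(2v)$ extends to a positive continuous function on $[0,\infty)$. So there is an admissible $C^1$ function $\Omega$ with $2v\,\Omega'(-v^2)=\psi(v)$.

Take $K=-1$, target $-y$, and $s=\lambda^{-1/2}\in(\theta,1]$. Write the value of $f$ as $su$. Condition (2) becomes
$$sp=\operatorname{sign}(u)\,\psi(|u|)\quad\text{for some }p\in\partial\ell(su+y).$$
For $u\ge0$ we have $sp>\theta\ell'(\theta u+y)\ge\psi(u)$. For $-v_0\le u<0$ we have $p>0$. For $u=-v<-v_0$ we have $p\ge\ell'(-v)>-\psi(v)$, and hence $sp>-\psi(v)$. So there is no solution.

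The final assertion now follows from Theorem 7 and Section 2.2. ■

### 5.2. The null set

If $L$ and $\Omega$ are definable in the same o-minimal structure, then so is $\mathcal R$. It is then a finite union of points and intervals, and "almost every" in Theorem 7 becomes "all but finitely many". For general losses even "all but countably many" is false.

**Proposition 13** *For $m=2$, $K=-\mathbf I$ and $\Omega(s)=s$, there is a finite convex loss of asymmetry one whose resonance set contains a Cantor set.*

**Proof** Use polar coordinates $(r,\theta)$, and let
$$\beta(\theta)=\cos\theta+(3+\sin2\theta)/10 .$$
Since $\beta+\beta''\ge0$, the function $r\beta(\theta)$ is convex on the plane. The zeros of $\beta'$ are $\theta_+=\arcsin((\sqrt{33}-5)/4)$ and $\theta_-=\pi-\theta_+$, and $\beta(\theta_+)>0>\beta(\theta_-)$.

Fix a Cantor set $\Gamma\subset(-\frac12,\frac12)$. Choose a smooth nondecreasing $H$, equal to $0$ on $(-\infty,-\frac12]$ and to $1$ on $[\frac12,\infty)$, whose derivative vanishes in $(-\frac12,\frac12)$ exactly on $\Gamma$. Then $H$ is strictly increasing on that interval, and $H(\Gamma)\subset(0,1)$ is a Cantor set.

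The function $h(\theta)=H(\sin2\theta/\sin2\theta_+)$ has period $\pi$. It equals $1$ near $\theta_+$ and $0$ near $\theta_-$. So there is $M>0$ with $2|h'|<M|\beta'|$ wherever $\beta'\ne0$. Let $\chi(r)=r-r^2/2$ for $r\le1$ and $\chi(r)=1/2$ for $r\ge1$. Define
$$L=(c+h(\theta))r^2+M\chi(r)\beta(\theta)+M.$$
The function $hr^2-M(r-\chi)\beta$ has a Lipschitz gradient on the plane. Hence $L$ is convex and nonnegative when $c>0$ is large. Also $L(-u)-L(u)$ is bounded, so $A=1$.

Let $\lambda=c+\kappa$ with $\kappa\in H(\Gamma)$. The origin is not stationary for $L-\lambda r^2$, because the directional derivative at angle $\theta_-$ is negative. Elsewhere, stationarity requires
$$2r(h-\kappa)+M\chi'\beta=0,\qquad r^2h'+M\chi\beta'=0.$$
The first expression is positive at $\theta_+$ and negative at $\theta_-$, so $\beta'(\theta)\ne0$. For $r\le1$ we have $\chi\ge r^2/2$, and the second equation contradicts the choice of $M$. For $r>1$ the first equation gives $h(\theta)=\kappa$. Then $h'(\theta)=0$, and the second equation fails again. ■

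## 6. Conclusion

For convex losses of finite asymmetry, the existence hypothesis in the Kreĭn space representer theorem holds outside a null set and one interval per negative eigenvalue. The length of the intervals is fixed by the asymmetry of the loss, and for symmetric losses they reduce to points. The same argument bounds the training loss of a solution, with no dependence on the kernel beyond $\nu$. These results concern existence: they do not give uniqueness or an efficient algorithm, and they require the constraints to be convex.
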